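# Privacy-Preserving Publication of Hyperbolic Recurrences Modulo One: A Log-Squared Law for Optimal Independent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun et al. proposed uniform noise as the optimal independent perturbation of deterministically coupled data, and asked what happens for data generated by dynamical systems. We answer this question for integer linear recurrences modulo one with a uniformly random initial state and a monic, irreducible, hyperbolic and nondegenerate characteristic polynomial. Let δ be the probability that the best attacker recovers all N entries within accuracy ε ≤ σ. We prove that, as σ → 0, the best exponential decay rate of δ in N over all independent noises of variance σ² is exp(−(κ+o(1)) log²(1/σ)). The constant κ is an explicit function of the whole Lyapunov spectrum and is attained by an i.i.d. multimodal noise. For symmetric unimodal noises, the optimal constant is 3κ/2. Uniform noise has rate zero, yet it is optimal within a constant factor for lengths up to exp((κ−o(1)) log²(1/σ)). The main step determines the asymptotic minimum product distance between trajectories, using Minkowski's theorem and Evertse's theorem on sums of S-units.**

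***Index Terms*—Data privacy, correlated data, dynamical systems, optimal distribution, product distance.**

## I. Introduction

When the entries of a record are tied together by known equations, an attacker can use those equations to remove added noise. Sun et al. [1] measure this risk by $(\varepsilon,\delta)$-multi-dimensional data privacy (MDDP), where $\delta$ is the probability that all entries are estimated within $\varepsilon$. They conclude that uniform noise is the best independent noise of a given variance under an explicit coupling [1, Thm. 2]. They also bound the attacker's gain by counting the couplings [1, Thm. 3]. Their last open question concerns data generated by dynamical systems.

Consider a record with $x_{k+2}=x_{k+1}+x_k \pmod 1$. It has $N$ entries and $N-2$ explicit couplings, so counting suggests $\delta\approx(\varepsilon/\sigma)^2$ for every $N$. This is correct for uniform noise. Can another independent noise do better, and how long must the record be before it does?

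There are two difficulties. 1) An impossibility result must cover all independent noises, including heavy-tailed noises with atoms placed to imitate other valid records. 2) The records that are easiest to confuse can change with $\sigma$. Excluding exceptionally close pairs is a problem of Diophantine approximation.

We treat recurrences of order $d$ modulo one with a uniform initial state and a monic, irreducible, hyperbolic, nondegenerate characteristic polynomial. Let $\lambda_1,\dots,\lambda_d$ be the logarithms of the moduli of its roots, and let $h$ be the sum of the positive ones. Put $L=\log(1/\sigma)$ and

$$\kappa=\frac dh-\frac1{2h^2}\sum_{(i,j):\,\lambda_i\lambda_j>0}\min(|\lambda_i|,|\lambda_j|),\tag{1}$$

where the sum is over ordered pairs and includes $i=j$. For $0<\varepsilon\le\sigma$ and $\sigma\to0$, our contributions are as follows.

- We show that the minimum logarithmic product distance between trajectories at resolution $\sigma$ is $(\kappa+o(1))L^2$.
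- We give an attack that achieves $\delta\ge c(\varepsilon/\sigma)^d\exp(-Ne^{-(\kappa-o(1))L^2})$ against every independent noise of variance $\sigma^2$.
- We design an i.i.d. noise with $\delta\le3\exp(-Ne^{-(\kappa+o(1))L^2})$. For symmetric unimodal noises, both bounds hold with $3\kappa/2$ in place of $\kappa$.

In the example above, with $\varepsilon/\sigma$ fixed, uniform noise therefore ceases to be near-optimal at length $\exp((2.078\ldots+o(1))L^2)$.

Section II discusses earlier work and Section III sets up the problem. Section IV determines the product distance. Section V gives the privacy analysis and the noise design. Section VI evaluates examples, and Section VII concludes.

## II. Related Works

Disclosure probability at a given accuracy was studied in [2], and uniform noise was derived for scalar data in [3]. Uniform noise also minimizes scalar maximal leakage under an absolute-moment budget [4]. Differential privacy under affine constraints, including linear dynamics over the reals, is treated in [5].

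The closest results concern the denoising of chaotic signals. Lalley [6] proved that small bounded noise can be removed from hyperbolic orbits, while Gaussian noise cannot. Lalley and Nobel [7] extended both statements to wider classes of maps and noises. Their impossibility proofs use homoclinic pairs, that is, orbits that approach each other in both time directions. We take this idea from them. These works decide whether consistent recovery is possible for a given noise, and do not optimize the noise or determine the optimal rate. Chaotic signals in Gaussian noise are also analyzed in [8].

Three other ideas have earlier sources. Worst-case power-constrained noise for binary signalling is discrete and adapted to the signal difference [9]. Product distance, controlled by algebraic norms, is a standard criterion for fading channels [10]. The construction of homoclinic points from integer vectors, and the specification property behind Lemma 7, are classical; see [11]. To our knowledge, the log-squared law, the constant (1) and the factor $3/2$ are new.

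## III. Preliminaries and Problem Formulation

Let $P(t)=t^d+P_{d-1}t^{d-1}+\dots+P_0\in\mathbb Z[t]$, with $P_0\neq0$ and roots $\alpha_1,\dots,\alpha_d$. The following is assumed throughout.

*Assumption 1:* $P$ is irreducible over $\mathbb Q$, *hyperbolic* (no root has modulus one), and *nondegenerate* (no ratio of distinct roots is a root of unity).

Put $\lambda_j=\log|\alpha_j|$ and $\mu_j=|\lambda_j|$. Call $j$ *unstable* if $\lambda_j>0$ and *stable* otherwise. Since $|P_0|\ge1$, we have $h>0$, and the stable $\mu_j$ sum to at most $h$.

*Definition 1 (**Recurrent coupling**):* The record $x\in[0,1)^N$, $N\ge d$, has independent uniform entries $x_1,\dots,x_d$ and satisfies

$$x_{k+d}+P_{d-1}x_{k+d-1}+\dots+P_0x_k\equiv0\pmod 1.\tag{2}$$

TABLE I. Important Notations

| Symbol | Definition |
|---|---|
| $\mathbb T$ | the circle $\mathbb R/\mathbb Z$ |
| $\lvert\cdot\rvert$ | the maximum norm, or its operator norm |
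| $\Vert\cdot\Vert$ | distance to the integer lattice in that norm |
| $\langle\cdot\rangle$ | fractional part, taken entrywise |
| $L$ | $\log(1/\sigma)$, natural logarithm |
| $\rho(z)$ | $\log(1+\Vert z\Vert/\sigma)$, an even subadditive function |
| $c,C$ | positive constants that depend only on $P$ and may change |

Constants in $O(\cdot)$, and the meaning of "small $\sigma$", may also depend on the fixed parameters $\eta,\zeta,B$. They never depend on $N$, $\varepsilon$ or the noise.

A *trajectory* is a sequence $u$ in $\mathbb T$ satisfying (2). Its states $U_k=(u_k,\dots,u_{k+d-1})$ obey $U_{k+1}=AU_k$, where $A$ is the companion matrix. Since $A$ is surjective on $\mathbb T^d$, every trajectory extends to $\mathbb Z$, and every state of $x$ is uniform. The law of $x$ is invariant under adding a fixed trajectory modulo one.

Take a left eigenvector of $A$ for $\alpha_1$ whose entries are algebraic integers of $K=\mathbb Q(\alpha_1)$. Its conjugates define linear forms $y_j$ on $\mathbb R^d$, called *modes*, with

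$$y_j(Av)=\alpha_jy_j(v),\qquad c|v|\le\max_j|y_j(v)|\le C|v|.$$

For nonzero $z\in\mathbb Z^d$, the numbers $y_j(z)$ are conjugate, so none vanishes. By Minkowski's theorem, a box $\{v:|y_j(v)|\le R_j\ \forall j\}$, with equal radii for complex conjugate modes, contains a nonzero integer vector whenever $\prod_jR_j\ge C$. Estimating each mode separately gives

$$|A^kv|\le C\big(e^{-ck}|v|+e^{-c(n-k)}|A^nv|\big),\qquad 0\le k\le n.\tag{3}$$

Put $r_0=1/(4|A|)$. If $\|U\|\le r_0$ and $v$ is the shortest lift of $U$ to $\mathbb R^d$, then $Av$ is the unique shortest lift of $AU$. Hence a trajectory on $[1,N]$ bounded by $r_0$ lifts to the $d$-dimensional space $\mathcal U$ of solutions of the recurrence over $\mathbb R$. Let $\partial$ consist of the first $d$ and last $d$ indices, and give $\mathcal U$ the norm $|u|_\partial=\max_{k\in\partial}|u_k|$. By (3), for a fixed $c_0>0$,

$$|u_k|\le C\gamma_k|u|_\partial\quad(u\in\mathcal U),\qquad\gamma_k=e^{-c_0\min(k-1,N-k)}.\tag{4}$$

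### A. Attack Model

As in [1], the published vector is the real sum $x^+=x+\theta$, with $\theta$ independent of $x$. The attacker knows $P$ and the law of $\theta$, and may use any randomized estimator $\hat x(x^+)$.

### B. Privacy Definition

*Definition 2 (**Disclosure probability**):*

$$\delta=\sup_{\hat x}\Pr\Big\{\max_k|\hat x_k-x_k|\le\varepsilon\Big\}.$$

This is our formalization of MDDP. The prior is made explicit, and the optimal estimator is the one with the largest success probability.

### C. Problems of Interest

Let $\mathcal F_1$ be the class of noises with independent entries of mean zero and variance $\sigma^2$. The entries need not have densities or a common law. Let $\mathcal F_{3/2}\subset\mathcal F_1$ be the *symmetric unimodal* class, in which each entry has an even density that is nonincreasing on $[0,\infty)$. For $\beta\in\{1,3/2\}$, put $\delta^*_\beta=\inf_{\mathcal F_\beta}\delta$. We ask:

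1) How fast can $\delta_\beta^*$ decay with $N$?
2) Which noise achieves this decay?
3) For which $N$ is uniform noise near-optimal?

## IV. Product Distance Between Coupled Records

The difference of two records is a trajectory $u$. We call $\sum_k\rho(u_k)$ their *logarithmic product distance*. In this section, $\sigma$ is only a scale parameter.

*Theorem 1 (**Minimum product distance**):* Under Assumption 1, the following hold.

1) For every small $\sigma$, there is a trajectory $u$ on $\mathbb Z$ with
$$\sup_k\|u_k\|>r_0,\qquad\|u_k\|\le e^{CL-c|k|},\qquad\sum_k\rho(u_k)\le\kappa L^2+CL.$$
2) For every $\eta>0$ and small $\sigma$, there is an integer $m=O(L)$ such that every trajectory with $\|u_0\|\ge r_0/2$ satisfies
$$\sum_{|k|\le m}\rho(u_k)\ge(\kappa-\eta)L^2.$$

Both parts use one identity. Rank the unstable indices by decreasing $\mu_j$, breaking ties arbitrarily, and rank the stable indices separately in the same way. Let $\iota_j\ge1$ be the rank of $j$, and put $\Theta_j=[(\iota_j-1)/h,\ \iota_j/h)$. The double sum in (1) equals $\sum_j(2\iota_j-1)\mu_j$. Therefore

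$$\kappa=\sum_{j=1}^d\int_{\Theta_j}(1-\mu_j\tau)\,d\tau.\tag{5}$$

### A. Construction of a Close Pair

*Proof of Theorem 1, part 1:* Put

$$w_j=\frac1h\sum_{i:\,\lambda_i\lambda_j>0}\min(\mu_i,\mu_j)\in(0,1],\qquad\ell=\Big\lceil\frac Lh\sum_j(1-w_j)\Big\rceil.$$

Minkowski's theorem gives a nonzero $z\in\mathbb Z^d$ with

$$|y_j(z)|\le Ce^{-(1-w_j)L}\max(1,|\alpha_j|)^\ell\quad\text{for all }j.$$

Split $z=z^++z^-$ into its unstable and stable components, and put $U_k=A^kz^+\bmod\mathbb Z^d$ for $k\in\mathbb Z$. For $k\ge0$ we also have $U_k=-A^kz^-\bmod\mathbb Z^d$. Thus, for $t\ge0$,

$$\|U_{-\ell-t}\|\le C\sigma\max_{\lambda_j>0}e^{w_jL-\mu_jt},\qquad\|U_t\|\le C\sigma\max_{\lambda_j<0}e^{w_jL-\mu_jt},\tag{6}$$

where an empty maximum is zero. Since $\ell\le CL$, this gives the decay bound.

We have $z^+\ne0$, so there is a first $k$ with $|A^kz^+|>r_0$. At that index the norm is at most $1/4$, and hence $\|U_k\|>r_0$.

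On either side of the spectrum, consider the continuous function on $[0,\infty)$ that has slope $-\mu_j$ on $\Theta_j$ and vanishes after the last of these intervals. It is convex and equals $w_j-\mu_j\tau$ on $\Theta_j$. It is therefore the positive part of $\max_j(w_j-\mu_j\tau)$, the maximum being over that side.

Each index in $(-\ell,0)$ contributes at most $L$ to $\sum_k\rho(u_k)$. Using (6) for the other indices, we get

$$\sum_k\rho(u_k)\le\ell L+L^2\sum_j\int_{\Theta_j}(w_j-\mu_j\tau)\,d\tau+CL.$$

By (5) and the choice of $\ell$, this is at most $\kappa L^2+CL$. ■

### B. Lower Bound for All Pairs

We use Evertse's theorem [12, Thm. 2], also restated in [13, Thm. 8]. Let $S$ be a finite set of places of $K$ containing the set $S_\infty$ of infinite places, with absolute values normalized for the product formula. Fix $q\ge1$ and $\zeta'>0$. Then there is $c'>0$ such that all algebraic integers $\xi_1,\dots,\xi_q$ of $K$ with no vanishing nonempty subsum satisfy

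$$\Big(\prod_{i}\prod_{v\in S}|\xi_i|_v\Big)\prod_{v\in S_\infty}\Big|\sum_i\xi_i\Big|_v\ge c'H^{-\zeta'}\prod_{v\in S_\infty}\max_i|\xi_i|_v .$$

Here $H$ is the largest modulus of a conjugate of any $\xi_i$.

Suppose $z=\sum_{i=1}^qA^{e_i}z_i$ has no vanishing nonempty subsum, where $z_i\in\mathbb Z^d$ and the $e_i\ge0$ are integers. Take $\xi_i=\alpha_1^{e_i}y_1(z_i)$, and let $S$ consist of $S_\infty$ and the places dividing $\alpha_1$. Then $\prod_{v\in S}|\alpha_1|_v=1$, and algebraic integers have absolute value at most one at finite places. We obtain

$$\prod_{i,j}|y_j(z_i)|\cdot\prod_j|y_j(z)|\ge c'H^{-\zeta'}\prod_j\max_i|y_j(A^{e_i}z_i)|.\tag{7}$$

We first prove the lower bound for states.

*Lemma 1:* Fix $B,\eta>0$ and let $\sigma$ be small. Let $U_0,\dots,U_n$ be an orbit of $A$ in $\mathbb T^d$ with $n\le BL$, $\|U_0\|,\|U_n\|\le\sigma$ and $\max_k\|U_k\|\ge\sqrt\sigma$. Then

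$$\sum_{k=0}^n\log_+(\|U_k\|/\sigma)\ge(\kappa-\eta)L^2.$$

*Proof:* Write $F_k$ for the summand, and put $F_k=0$ outside $[0,n]$. Fix a small $\zeta>0$.

*Step 1: Blocks.* Let $v_k$ be a shortest lift of $U_k$. The integer vectors $\nu_k=v_{k+1}-Av_k$ are bounded by $C$. Call $k$ a *carry* if $\nu_k\ne0$. At a carry, $\|U_k\|>r_0$.

Separate the carries into groups wherever two consecutive carries are more than $\zeta L$ apart. The smallest integer interval containing a group is a *block*. There are at most $B/\zeta+1$ blocks. Each index in a block is at most $\zeta L$ steps before a carry, and $\|U_{k+t}\|\le|A|^t\|U_k\|$. Hence

$$F_k\ge(1-C\zeta)L\quad\text{in every block}.\tag{8}$$

We have $v_n-A^nv_0=\sum_kA^{n-1-k}\nu_k$. This vector is nonzero, since otherwise (3) would give $\|U_k\|\le C\sigma$ throughout. Group the sum by blocks, and repeatedly discard any nonempty family of blocks whose contributions sum to zero.

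A nonempty family $[a_i,b_i)$, $1\le i\le q$, remains, listed from left to right. Let $\ell$ be its total length. Put $a=a_1$, $b=b_q$ and

$$z_i=\sum_{a_i\le k<b_i}A^{b_i-1-k}\nu_k,\qquad z=\sum_iA^{b-b_i}z_i.$$

The last sum has no vanishing nonempty subsum, and

$$v_n-A^nv_0=A^{n-b}z.\tag{9}$$

*Step 2: The product of the modes.* Define

$$E_j=\frac{|y_j(z)|}{\max(1,|\alpha_j|)^{b-a}},\qquad E_{i,j}=\frac{|y_j(z_i)|}{\max(1,|\alpha_j|)^{b_i-a_i}}.$$

These numbers are positive, and geometric series bound them by $C$. In the maximum in (7), choose $i=1$ for unstable $j$ and $i=q$ for stable $j$. Cancelling $e^{h(b-a)}$ gives

$$e^{h\ell}\prod_{i,j}E_{i,j}\prod_jE_j\ge c'H^{-\zeta'}\prod_{\lambda_j>0}E_{1,j}\prod_{\lambda_j<0}E_{q,j}.$$

Each factor $E_{i,j}$ on the right also appears on the left, and the remaining ones are at most $C$. Also $q=O(1)$ and $H=e^{O(L)}$. Taking $\zeta'$ small in terms of $B$ and $\zeta$, we get

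$$\sum_j\log E_j\ge-h\ell-\zeta L.\tag{10}$$

In particular, $|\log E_j|=O(L)$ for each $j$.

*Step 3: The two tails.* Apply $y_j$ to (9). For all integers $t\ge0$,

$$\begin{aligned}\big|\,|y_j(A^{a-t}v_0)|-E_je^{-\mu_jt}\big|&\le C\sigma\quad(\lambda_j>0),\\ \big|\,|y_j(A^{b+t-n}v_n)|-E_je^{-\mu_jt}\big|&\le C\sigma\quad(\lambda_j<0).\end{aligned}\tag{11}$$

If $t\le a$, then $A^{a-t}v_0$ lifts $U_{a-t}$ and its stable modes are at most $C\sigma$. By (11), it is the shortest lift once $t$ is at least a constant $t_0\ge1$. For such $t$ and unstable $j$, we get $E_je^{-\mu_jt}\le C(\|U_{a-t}\|+\sigma)$. If $t>a$, then (11) gives $E_je^{-\mu_jt}\le C\sigma$ directly.

The other tail is treated in the same way, because (9) shows that $A^{b+t-n}v_n$ lifts $U_{b+t}$ when $b+t\le n$. Thus, for all $t\ge t_0$, the quantity

$$L+\log E_j-\mu_jt-C$$

is at most $F_{a-t}$ if $j$ is unstable, and at most $F_{b+t}$ if $j$ is stable.

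Use mode $j$ for the integers $t\in L\Theta_j$. On each side these ranges are disjoint, and omitting $t<t_0$ costs $O(L)$. By (5) and (10),

$$\sum_{k\notin[a,b)}F_k\ge\kappa L^2+\frac Lh\sum_j\log E_j-O(L)\ge\Big(\kappa-\frac\zeta h\Big)L^2-\ell L-O(L).$$

Combining this with (8) and $F_k\ge0$ gives

$$\sum_kF_k\ge(1-C\zeta)\Big(\ell L+\sum_{k\notin[a,b)}F_k\Big)\ge(1-C\zeta)\Big(\kappa-\frac\zeta h\Big)L^2-O(L).$$

Choosing $\zeta$ small completes the proof. ■

*Remark 1:* The elementary norm bound $\prod_j|y_j(z)|\ge1$ gives (10) only with $b-a$ in place of $\ell$. Evertse's theorem shows that the gaps between blocks cannot make the product of the $E_j$ appreciably smaller.

A large state can have small entries. The next lemma controls this effect.

*Lemma 2:* For every $\zeta\in(0,1)$, there are positive integers $M,Q,C_\zeta$ with the following property. For every trajectory and every interval $J$ of $M$ integers, all but at most $\zeta M$ indices $k\in J$ satisfy

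$$\max_{i\in J}\|QU_i\|\le C_\zeta\|u_k\|.$$

*Proof:* By Szemerédi's theorem [14], choose $M$ so that every subset of $J$ with more than $\zeta M$ elements contains a $d$-term arithmetic progression. We may take $J=[0,M)$.

The entries of $u$ along such a progression form a vector $RU_0$, where $R$ is an integer matrix. A nonzero real vector in the kernel of $R$ would give a nonzero sequence $\sum_jc_j\alpha_j^k$ vanishing on the progression. If its step is $g$, the numbers $\alpha_j^g$ are distinct by nondegeneracy, so the Vandermonde determinant excludes this. Hence $R$ is nonsingular.

Let $Q$ be a common multiple of the finitely many determinants. Then $QU_i=A^i(QR^{-1})(RU_0)$, and $A^i(QR^{-1})$ is an integer matrix. Let $C_\zeta$ bound the norms of all these matrices. Every progression then contains an index satisfying the inequality, so the other indices number at most $\zeta M$. ■

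*Proof of Theorem 1, part 2:* Fix a small $\zeta$, take $M,Q$ from Lemma 2, and fix $B$ large in terms of $\zeta$ and $P$. Let $m\in[BL,2BL]$ be a multiple of $M$. We may assume that $W=\sum_{|k|\le m}\rho(u_k)\le\kappa L^2$. Applying Lemma 2 on consecutive intervals gives

$$W\ge(1-\zeta)\sum_{-m\le k<m}\log_+(\|QU_k\|/\sigma)-O(L).\tag{12}$$

Put $\sigma'=\sigma^{1-\zeta}$. An index with $\|QU_k\|>\sigma'$ contributes at least $\zeta L$ to this sum. Since $B$ is large, there are $k_-\in[-m,-m/2]$ and $k_+\in[m/2,m)$ with $\|QU_{k_\pm}\|\le\sigma'$.

Suppose that $\|QU_k\|<\sqrt{\sigma'}$ throughout $[k_-,k_+]$. Each $U_k$ is then within $\sqrt{\sigma'}$ of a point $Y_k\in\mathbb T^d$ with $QY_k=0$. Distinct points of this kind are at least $1/Q$ apart, so $Y_{k+1}=AY_k$ for small $\sigma$.

Since $\|u_0\|\ge r_0/2$, we have $Y_0\neq0$, and hence $Y_k\ne0$ for $k_-\le k\le0$. Any $d$ consecutive indices in $[-m/2,0]$ thus include one with $\|u_k\|\ge1/(2Q)$. This gives $W\ge BL^2/(2d)-O(L)$, a contradiction for large $B$.

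Therefore Lemma 1 applies at scale $\sigma'$ to the orbit $QU_k$ on $[k_-,k_+]$. With (12), it gives $W\ge(1-\zeta)^3(\kappa-\zeta)L^2-O(L)$. Take $\zeta$ small in terms of $\eta$. ■

## V. Privacy Analysis and Optimal Noise Design

In this section we convert Theorem 1 into matching bounds on the decay rate of $\delta$. Throughout, $0<\varepsilon\le\sigma$ and $\sigma$ is small.

### A. Privacy Analysis for Arbitrary Independent Noise

The attacker first estimates every entry coarsely and then refines the result.

*Lemma 3:* Let $\bar x_k$ be estimates computed from $x^+$. Let $G$ be an event depending only on $\theta$, on which $\|\bar x_k-x_k\|\le r_0/2$ for all $k$ and $|\theta_k|\le4d\sigma$ for $k\in\partial$. Then $\delta\ge c(\varepsilon/\sigma)^d\Pr\{G\}$.

*Proof:* The attacker chooses a trajectory $\tilde x$ within $r_0/2$ of $\bar x$ everywhere and within $4d\sigma$ of $x^+$ on $\partial$, both in $\|\cdot\|$. On $G$ such a trajectory exists, namely $x$. The difference $x-\tilde x$ then lifts to some $u\in\mathcal U$ with $|u|_\partial\le8d\sigma$.

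For a small constant $c$, this ball has a $c\varepsilon$-net with at most $C(\sigma/\varepsilon)^d$ points. The attacker draws a net point $u'$ uniformly and outputs $\hat x=\langle\tilde x+u'\rangle$. By (4), with conditional probability at least $c(\varepsilon/\sigma)^d$, we have $\|\hat x_k-x_k\|\le\varepsilon\gamma_k$ for all $k$.

The real distances obey the same bounds unless $\|x_k\|\le\varepsilon\gamma_k$ for some $k$. That event is independent of $G$ and has probability at most $C\varepsilon\le1/2$. ■

*Lemma 4:* If $\theta\in\mathcal F_\beta$, then for all $k$ and $D\in\mathbb T$,

$$\mathrm E\,e^{\beta(\rho(\theta_k)-\rho(\theta_k-D))}\le Ce^{-\beta\rho(D)}.$$

*Proof:* The variance constraint gives $\mathrm Ee^{2\rho(\theta_k)}\le4$. For $\beta=1$, combine this with $\rho(\theta_k-D)\ge\rho(D)-\rho(\theta_k)$.

For $\beta=3/2$, the same moment bound settles the case $\|D\|\le\sigma$. It also bounds the contribution of the event $\|\theta_k-D\|\ge\|D\|/2$, on which $\rho(\theta_k-D)\ge\rho(D)-\log2$.

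On the remaining event, $\|D\|/2\le\|\theta_k\|\le2\|D\|$. A symmetric unimodal density $f$ satisfies $\sigma^2\ge\frac23|z|^3f(z)$. So the density of $\theta_k$ modulo one is at most $C\sigma^2\|D\|^{-3}$ there. For $\|D\|>\sigma$, the contribution is at most

$$C\Big(\frac{\|D\|}\sigma\Big)^{3/2}\frac{\sigma^2}{\|D\|^3}\int_{\mathbb R}\Big(1+\frac{|t|}\sigma\Big)^{-3/2}dt\le C\Big(\frac\sigma{\|D\|}\Big)^{3/2}.\qquad■$$

*Theorem 2 (**Limit of independent noise**):* Under Assumption 1, fix $\eta\in(0,\kappa)$ and $\beta\in\{1,3/2\}$. For small $\sigma$, all $0<\varepsilon\le\sigma$, all $N\ge d$ and every $\theta\in\mathcal F_\beta$,

$$\delta\ge c(\varepsilon/\sigma)^d\exp\big(-Ne^{-(\beta\kappa-\eta)L^2}\big).$$

*Proof:* Take $m$ from Theorem 1 with $\eta/2$ in place of $\eta$. For $m<k\le N-m$, put $J_k=[k-m,k+m]$. The attacker finds a trajectory $x'$ minimizing $\sum_{i\in J_k}\rho(x_i^+-x_i')$ and sets $\bar x_k=x'_k$. At the other indices, of which there are at most $2m$, it sets $\bar x_k=x_k^+$.

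Let $\mathcal B_k$ be the event that some trajectory $u$ with $\|u_k\|\ge r_0/2$ satisfies

$$\sum_{i\in J_k}\rho(\theta_i-u_i)\le\sum_{i\in J_k}\rho(\theta_i).$$

It depends only on the noise in $J_k$. Outside this event, $\|\bar x_k-x_k\|<r_0/2$.

Partition the initial states of the window into cubes of side at most $\sigma|A|^{-2m}$. From each cube keep one trajectory with $\|u_k\|\ge r_0/2$, if there is one. This gives $e^{O(L)}$ representatives. Replacing $u$ by its representative changes each term by at most $\log2$. Markov's inequality, independence, Lemma 4 and Theorem 1 now give

$$\Pr\{\mathcal B_k\}\le e^{O(L)}e^{-\beta(\kappa-\eta/2)L^2}\le p:=\tfrac18e^{-(\beta\kappa-\eta)L^2}.$$

Let $\mathcal B_0$ be the event that $|\theta_k|>4d\sigma$ for some $k\in\partial$, or that $|\theta_k|>r_0/2$ for some $k\notin(m,N-m]$. Chebyshev's inequality gives $\Pr\{\mathcal B_0\}\le1/8+8m\sigma^2/r_0^2\le1/4$. Each event shares noise entries with at most $4m$ other window events.

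We apply the Lovász local lemma [15, Lemma 5.1.1] in the following form. Suppose weights $t_{\mathcal B}\in[0,1)$ satisfy $\Pr\{\mathcal B\}\le t_{\mathcal B}\prod(1-t_{\mathcal B'})$, where the product runs over the other events sharing a variable with $\mathcal B$. Then no event occurs with probability at least $\prod_{\mathcal B}(1-t_{\mathcal B})$.

Since $(1-4p)^{4m}\ge1/2$, the weights $1/2$ for $\mathcal B_0$ and $4p$ for the other events qualify. So no event occurs with probability at least $\frac12(1-4p)^N\ge\frac12e^{-8pN}$. Lemma 3 completes the proof. ■

*Remark 2:* The attack does not need the noise distribution beyond $\sigma$. Lemma 3 with $\bar x=x^+$ also bounds the decay rate of $\delta$ by $e^{-c/\sigma^2}$ for Gaussian noise and by $e^{-c/\sigma}$ for Laplace noise.

### B. Privacy Analysis for Uniform Noise

Our upper bounds on $\delta$ start from the following observation.

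*Lemma 5:* Let $\mathcal V$ be a finite set of trajectories on $[1,N]$, any two of which differ by more than $2\varepsilon$ in $\|\cdot\|$ at some index. If $\theta$ has density $f_\theta$, then $\delta\le\mathrm EV(x)$, where

$$V(x)=\frac1{\#\mathcal V}\int_{\mathbb R^N}\max_{u\in\mathcal V}f_\theta(z-\langle x+u\rangle)\,dz\le1.$$

*Proof:* Each $\langle x+u\rangle$ has the law of $x$, so we may average the success probability over $u$. For fixed $x$ and observation $z$, an estimate is $\varepsilon$-accurate for at most one $u$. ■

*Theorem 3:* Under Assumption 1, for small $\sigma$, $0<\varepsilon\le\sigma$ and all $N\ge d$, i.i.d. uniform noise on $[-\sqrt3\sigma,\sqrt3\sigma]$ satisfies

$$c(\varepsilon/\sigma)^d\le\delta\le C(\varepsilon/\sigma)^d.$$

*Proof:* The lower bound is Lemma 3 with $\bar x=x^+$ and $\Pr\{G\}=1$.

For the upper bound, let $\mathcal V$ be a maximal $3\varepsilon$-separated subset of $\{u\in\mathcal U:|u|_\partial\le\sigma\}$. Comparing volumes gives $\#\mathcal V\ge(\sigma/3\varepsilon)^d$. By (4), $|u_k|\le b_k:=C\sigma\gamma_k$ on $\mathcal V$.

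Let $Z$ count the indices with $\|x_k\|\le b_k$. At these indices, $\lfloor x_k+u_k\rfloor$ is determined by whether $u$ lies in one half-space of $\mathcal U$. At all other indices it is zero. Hence the vector of integer parts takes at most $(Z+1)^d$ values.

For each value, the supports of the densities in Lemma 5 lie in a box with sides $2\sqrt3\sigma+2b_k$. Therefore

$$V(x)\le\Big(\frac{3\varepsilon}\sigma\Big)^d(Z+1)^d\prod_k(1+C\gamma_k)\le C\Big(\frac\varepsilon\sigma\Big)^d(Z+1)^d.$$

Finally, the triangle inequality gives $(\mathrm EZ^d)^{1/d}\le\sum_k(2b_k)^{1/d}\le C$. ■

### C. Optimal Noise Design

The mechanism adds noise over $\mathbb R$, so a small change modulo one is visible when it crosses the endpoint of $[0,1)$. The next lemma shows that such crossings are rare.

*Lemma 6:* Let each $\Gamma_k\subset\mathbb T$ be a union of at most two arcs of length at most $r$. Let $Y_1,\dots,Y_n$ be independent and uniform on $\mathbb T$. Then $\mathrm E\exp(\#\{k:Y_k\in\Gamma_k\})\le e^{4nr}$.

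*Proof:* Each factor has expectation at most $1+2r(e-1)\le e^{4r}$. ■

*Lemma 7:* With $\Gamma_k$ as in Lemma 6, put $Z=\#\{k\le N:x_k\in\Gamma_k\}$. For integers $1\le M\le N$,

$$\mathrm Ee^{Z/M}\le\exp\big(C(N/M)(r+e^{-cM})\big).$$

*Proof:* Consider the box

$$\Omega=\{v:|y_j(v)|\le Ce^{-hM/d}\max(1,|\alpha_j|)^M\ \forall j\}.$$

It contains a nonzero $z\in\mathbb Z^d$. The integer vectors $z,Az,\dots,A^{d-1}z$ are independent by irreducibility, and the parallelepiped they span lies in $C\Omega$. Thus $C\Omega+\mathbb Z^d=\mathbb R^d$.

Given any $Y_1,\dots,Y_n\in\mathbb T^d$, choose lifts $b_i\in C\Omega$ of $Y_{i+1}-A^MY_i$. Solve $A^Me_i-e_{i+1}=b_i$ forward from zero in the stable modes and backward from zero in the unstable modes. Geometric series give $|e_i|\le Ce^{-hM/d}$, and $(Y_i+e_i)_i$ is an orbit of $A^M$.

Let $(X_i)_i$ be the states of $x$ along one residue class modulo $M$, extending $x$ by (2) if necessary. The class has $n\le2N/M$ indices. By translation invariance, $(X_i+Y_i)_i$ has the law of $(X_i-e_i)_i$.

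Hence the part $Z'$ of $Z$ from this class is stochastically at most the corresponding count for $X_i+Y_i$, with the arcs enlarged by $Ce^{-hM/d}$. Average over independent uniform $Y_i$, which makes the $X_i+Y_i$ independent and uniform. Lemma 6 then gives $\mathrm Ee^{Z'}\le\exp(Cn(r+e^{-cM}))$. By convexity, $e^{Z/M}$ is at most the average of $e^{Z'}$ over the $M$ classes. ■

We now construct the noises. Put $s=\sigma/L$ and $M=2\lceil L^3\rceil$. Let $u$ be the trajectory from part 1 of Theorem 1 at scale $s/M^2$. Then

$$W:=\sum_t\log(1+M^2\|u_t\|/s)\le\kappa L^2+CL\log L.\tag{13}$$

By the decay bound, an integer interval $T=[-CL,CL]$ satisfies $\sum_{t\notin T}M^2\|u_t\|\le s$. Let $\mathcal D$ be the set of numbers $\pm\langle u_t\rangle$ and $\pm(\langle u_t\rangle-1)$ with $t\in T$. Put

$$\varphi(z)=\frac{e^{-|z|/s}}{2s},\qquad q_D=\frac{(1+|D|/s)^{-2}}{2\,\#\mathcal D},$$

and define

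$$\begin{aligned}f_1(z)&=\Big(1-\sum_{D\in\mathcal D}q_D\Big)\varphi(z)+\sum_{D\in\mathcal D}q_D\,\varphi(z-D),\\ f_{3/2}(z)&\propto(1+|z|/s)^{-3}e^{-|z|}.\end{aligned}\tag{14}$$

Both densities are even and have variance at most $Cs^2L<\sigma^2$. The second is unimodal. Both have a $\Lambda$-Lipschitz logarithm with $\Lambda=4/s$, and both satisfy

$$f_\beta(D+z)\ge\frac c{sL}(1+|D|/s)^{-2\beta}\qquad(D\in\mathcal D\cup\{0\},\ |z|\le s).\tag{15}$$

To make the variance exactly $\sigma^2$, add an independent centered Gaussian to each entry. This preserves symmetric unimodality. It cannot increase $\delta$, since the attacker could add it too.

*Theorem 4 (**Noise design**):* Under Assumption 1, for $\beta\in\{1,3/2\}$, small $\sigma$, $0<\varepsilon\le\sigma$ and all $N\ge d$, this i.i.d. noise lies in $\mathcal F_\beta$ and satisfies

$$\delta\le3\exp\big(-Ne^{-\beta\kappa L^2-CL\log L}\big).$$

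*Proof:* It suffices to treat i.i.d. entries with density $f=f_\beta$. The bound exceeds one when $N<M$, so assume $N\ge M$.

*Step 1: Overlap in one block.* Let $t$ range over a finite interval containing $T$. Suppose real numbers $D_t$ satisfy $|D_t|\le M^2\|u_t\|$ for all $t$, and $D_t\in\mathcal D$ for $t\in T$. We claim that

$$\int\min\Big(\prod_tf(z_t),\prod_tf(z_t-D_t)\Big)dz\ge p:=e^{-\beta\kappa L^2-CL\log L}.\tag{16}$$

By the Lipschitz bound, the coordinates outside $T$ can be integrated out at the cost of a factor $e^{-\Lambda s}=e^{-4}$. The weights $\log(1+|D_t|/s)$, $t\in T$, are each at most $2L$ and sum to at most $W$. Split $T$ greedily into $T_0$ and $T_1$, each of weight at most $W/2+L$.

Consider the box where $z_t\in[0,s]$ on $T_0$ and $z_t\in D_t+[0,s]$ on $T_1$. Its volume is $s^{\#T}$. By (15), both products over $T$ are at least $(c/(sL))^{\#T}e^{-\beta W-2\beta L}$ on it. Since $\#T\le CL$, (13) gives (16).

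*Step 2: Many blocks.* Put $n=\lfloor N/M\rfloor$. For $1\le i\le n$, let $I_i=((i-1)M,iM]$, with center $k_i=iM-M/2$. For $\omega\in\{0,1\}^n$, define the trajectory

$$u_k^\omega=\sum_i\omega_iu_{k-k_i}.$$

Put $\bar u_k=u_{k-k_i}$ on $I_i$ and $\bar u_k=0$ for $k>nM$. The decay bound gives $\tau=e^{-cM}$ such that $u_k^\omega$ is within $\tau$ of $\omega_i\bar u_k$ on $I_i$, and within $\tau$ of zero for $k>nM$. Distinct $\omega$ give trajectories at distance at least $r_0-2\tau>2\varepsilon$, so Lemma 5 applies to this family. Define

$$Z_1=\#\{k:\|x_k\|\le\tau\text{ or }\|x_k+\bar u_k\|\le\tau\},\qquad Z_2=\#\{k:\|x_k\|\le M^{-2}\}.$$

Replacing $u_k^\omega$ by its approximation moves $\langle x_k+u_k^\omega\rangle$ by at most $\tau$, except at the indices counted by $Z_1$. There it moves by at most one. After the replacement, the integral in Lemma 5 factors over blocks. Since $\max(g,g')=g+g'-\min(g,g')$, we get

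$$V(x)\le e^{\Lambda(N\tau+Z_1)}\prod_{i=1}^n(1-O_i/2).\tag{17}$$

Here $O_i$ is the integral in (16) for $D_{k-k_i}=\langle x_k+\bar u_k\rangle-x_k$, $k\in I_i$. These shifts lie in $\mathcal D$ when $k-k_i\in T$.

Suppose $I_i$ contains no index counted by $Z_2$. If $\|u_t\|\le M^{-2}$, then $|D_t|=\|u_t\|$. Otherwise $|D_t|\le1\le M^2\|u_t\|$. By Step 1, $O_i\ge p$, and this holds for at least $n-Z_2$ blocks.

*Step 3: Endpoint crossings.* We have $N\le2nM$. Also $e^{-cM}$ is negligible compared with $p/(\Lambda M)$, because $M\ge L^3$. If $Z_1\le np/(16\Lambda)$ and $Z_2\le n/2$, then (17) gives $V(x)\le e^{-np/8}$. Lemma 7 and Markov's inequality give

$$\Pr\Big\{Z_1>\frac{np}{16\Lambda}\Big\}\le e^{-np/(32\Lambda M)},\qquad\Pr\Big\{Z_2>\frac n2\Big\}\le e^{-n/(4M)}.$$

Since $V\le1$, we conclude that $\delta\le3\exp(-Np/(64\Lambda M^2))$. Finally, $\log(64\Lambda M^2)\le CL$. ■

*Corollary 1 (**Log-squared law**):* Under Assumption 1, let $\sigma\to0$ with $0<\varepsilon\le\sigma$, and fix $\eta\in(0,\kappa)$.

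1) For $\beta\in\{1,3/2\}$, the upper and lower limits of $N^{-1}\log(1/\delta_\beta^*)$ as $N\to\infty$ are both $\exp(-(\beta\kappa+o(1))L^2)$.
2) If $N\le e^{(\kappa-\eta)L^2}$, uniform noise has $\delta\le C\delta_1^*$.
3) If $N\ge e^{(\kappa+\eta)L^2}$ and $\varepsilon/\sigma$ is fixed, then $\delta_1^*\to0$, while $\delta$ stays bounded away from zero for uniform noise.

*Proof:* Part 1 follows from Theorems 2 and 4, part 2 from Theorems 2 and 3, and part 3 from Theorems 3 and 4. ■

*Remark 3:* Under Definition 2, the optimality of uniform noise stated in [1, Thm. 2] does not extend to long chains of overlapping couplings. For the recurrences studied here, it does hold within a constant factor at every length polynomial in $1/\sigma$. As with MDDP itself, a small $\delta$ prevents recovery of the whole record and does not protect each entry.

## VI. Numerical Examples

With the weights of Section IV-A, $\kappa=d/h-\sum_jw_j/(2h)$. Hence $d/(2h)\le\kappa<d/h$. When $|P_0|=1$, we have $\sum_j\mu_j=2h$, and (1) simplifies to

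$$\kappa=\frac1{2h^2}\sum_{i<j}|\lambda_i-\lambda_j|.$$

For comparison, keep the vector $z$ of Section IV-A fixed as $\sigma\to0$. The same computation then gives the constant $\kappa_0=1/(2\mu_+)+1/(2\mu_-)$, where $\mu_+$ and $\mu_-$ are the smallest unstable and stable $\mu_j$. The second term is absent when there is no stable root. Table II evaluates these formulas.

TABLE II. Constants in the Log-Squared Law

| $P(t)$ | $h$ | $\kappa$ | $3\kappa/2$ | $\kappa_0$ |
|---|---|---|---|---|
| $t-2$ | 0.693 | 0.721 | 1.082 | 0.721 |
| $t^2-t-1$ | 0.481 | 2.078 | 3.117 | 2.078 |
| $t^3-t^2-2t+1$ | 0.810 | 2.134 | 3.200 | 2.883 |

In the first two rows, one fixed homoclinic pair attains the optimal constant. In the third row, adapting the pair to $\sigma$ improves the leading constant.

## VII. Conclusion

For monic, irreducible, hyperbolic and nondegenerate recurrences modulo one with a uniform initial state, we determined the leading term of the logarithm of the best disclosure decay rate under small independent noise. The constant is attained by a noise with peaks at the entrywise differences of two close records. Requiring symmetric unimodality multiplies it by $3/2$. The constant also locates the length at which uniform noise stops being near-optimal.

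The threshold on $\sigma$ in Theorem 2 is ineffective, because Evertse's constant is, and an effective version remains open. Nonlinear dynamics, recurrences with roots on the unit circle, and noise that is dependent across entries are not covered here.
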